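\documentclass[aps,prl,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,thmtools,thm-restate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\T}{\mathrm{T}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}

\title{Single-circuit shadow estimation: optimal sample complexity with efficient post-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shadow estimation ordinarily requires a new random circuit for every measurement.
Known ways of re-using circuits on arbitrary states pay for it in classical post-processing time.
We show that this trade-off can be avoided.
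One ancilla-free circuit of polynomial size, drawn once and used for every shot, predicts $M$ observables of bounded Hilbert--Schmidt norm to accuracy $\eps$ from the optimal number $\mathcal O(\eps^{-2}\log M)$ of copies.
The circuit can be chosen so that fidelities with stabilizer states, matrix product states or fermionic Gaussian states are evaluated in polynomial time, even when $M$ is exponentially large.
We also show that one fixed layer of controlled-Hadamard gates makes a random Clifford circuit as re-usable as a unitary $4$-design, at a cost of two stabilizer amplitudes per shot.
Finally, we determine how many circuits are needed when only Clifford gates are available, and we show that the heavy tails of Clifford shadows are absent for a typical fixed circuit.
\end{abstract}
\maketitle

Shadow estimation, due to Huang, Kueng and Preskill (HKP)~\cite{HKP}, predicts many expectation values $\tr(O\rho)$ of an unknown $n$-qubit state from one data set.
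One applies a random circuit $U$ to $\rho$, measures in the computational basis, and stores $U$ with the outcome.
If $U$ is a uniformly random Clifford circuit, then $\mathcal O(\eps^{-2}\log M)$ such records determine $M$ observables with $\tr(O^2)\le1$ to accuracy $\eps$.
This is optimal in the worst case for single-copy measurements, and the estimates are efficiently computable when $O$ is a stabilizer state.
However, each record calls for a new circuit, and in the laboratory it is often far cheaper to repeat an old one~\cite{Struchalin,Huggins}.

Helsen and Walter (HW)~\cite{HW}, and independently Zhou and Liu~\cite{ZL}, showed that the mean of $R$ shots of one random circuit has variance
\begin{equation}\label{eq:VR}
 \VV_R=\frac1R\VV+\frac{R-1}{R}\VV_{\!*}.
\end{equation}
Here $\VV$ is the single-shot variance, and $\VV_{\!*}$ is the variance of the conditional mean given the circuit.
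HW proved that $\VV_{\!*}=\mathcal O(2^{-n}\tr(O^2))$ for a unitary $4$-design, whereas $\VV_{\!*}\approx\VV$ can occur for the Clifford group.
Inserting $\tau$ $\T$-gates reduces $\VV_{\!*}$ to order $(3/4)^\tau$, at a simulation cost exponential in $\tau$.
This leaves two obstacles.
First, re-use is paid for in classical time.
Second, the median-of-means estimator still needs a new circuit in each of its $\Theta(\log M)$ batches.
Serving all $M$ observables with one circuit through a variance bound requires $\VV_{\!*}\lesssim\eps^2/M$, which makes the time \emph{per observable} polynomial in $M$ instead of $\log M$.

Later work simplified the $\T$-doped circuits and showed that Clifford circuits can be re-used for typical or highly non-stabilizer targets~\cite{CZ}.
Few circuits also suffice if a good approximation of $\rho$ is known~\cite{CRM,YCLZ}, or for tomography of pure states from $\Omega(2^n)$ copies~\cite{ChoKim}.
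Informationally complete schemes with one setting~\cite{Stricker,WangZhu} have at least $4^n$ outcomes and so need a larger Hilbert space.
Since ancillas allow any list of circuits to be merged into one, we count circuits without ancillas, as HW do.

In this work we remove both obstacles, with no assumption on the state.
Our main result, Theorem~\ref{thm:main}, achieves the optimal sample complexity with a single circuit and with post-processing time polynomial in $n$, $1/\eps$ and $\log M$.
We then study simpler circuits close to the Clifford group, and return to the tail bounds of HW.
All proofs are in the Supplemental Material.

\begin{figure*}
\noindent\fbox{\parbox{0.47\linewidth}{\raggedright
\textbf{(a) Single-circuit shadow estimation:}

\smallskip
\emph{Measurement:}
\begin{enumerate}
\item Draw one circuit $U$ as in Eq.~\eqref{eq:U}.
\item On each of $N$ copies of $\rho$, apply $U$ and measure. Call the outcomes $(y_j,z_j)$.
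\end{enumerate}
\emph{Estimation:} For an observable $O$, output
\[\hat o=\frac1N\sum_{j=1}^N\bigl[X(\phi_{y_j,z_j})\bigr]_L,\]
with $X$ as in Eq.~\eqref{eq:X} and $[s]_L=\max\{-L,\min\{L,s\}\}$.
}}
\fbox{\parbox{0.47\linewidth}{\raggedright
\textbf{(b) Stratified Clifford shadow estimation:}

\smallskip
\emph{Measurement:} For each of $K$ batches:
\begin{enumerate}
\item Draw one uniformly random Clifford circuit $C$.
\item For $j=0,\dots,r$, run $U_j=(I\ot B_j)C$ on $R$ copies of $\rho$ and measure.
\end{enumerate}
\emph{Estimation:} In each batch, average
\[(d+1)\bra{x}U_jOU_j^\dagger\ket{x}-\tr(O)\]
over all records $(U_j,x)$. Output the median of these $K$ averages.
}}
\caption{\label{fig:protocols}
(a)~A protocol in which every shot uses the same circuit and no median is taken.
(b)~A protocol with Clifford gates only. The circuits $B_0,\dots,B_r$ act on the last $\log_2r$ qubits and measure a complete set of mutually unbiased bases.}
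\end{figure*}

\section{Shadow estimation with a single circuit}

Write $d=2^n$ and $p(x|V)=\bra{x}V\rho V^\dagger\ket{x}$, and let $\norm{\cdot}_1$ be the trace norm.
Fix a block size $m=2^k\ge2$. Our circuit is
\begin{equation}\label{eq:U}
 U=(I^{\ot(n-k)}\ot H^{\ot k})\,(P_1DP_2)^\dagger\,V .
\end{equation}
The unitary $V$ is chosen according to the targets of interest.
The gate $D\ket{x}=i^{x_1+2x_2}\ket{x}$ is fixed.
The permutations $P_1,P_2$ of $\{0,1\}^n$ are independent, and each is \emph{$\gamma$-almost $t$-wise independent}: the images of any $t$ distinct strings are within total variation distance $\gamma$ of a uniform tuple of distinct strings.
Random reversible circuits of size $\mathrm{poly}(n,t,\log(1/\gamma))$ have this property and use no ancillas~\cite{BH}.
For Clifford $V$, Eq.~\eqref{eq:U} is essentially the ensemble of Ref.~\cite{PFC} followed by $k$ Hadamard gates.

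Split a measurement outcome as $(y,z)$, with $z$ the last $k$ bits.
Then $U^\dagger\ket{y,z}=V^\dagger\ket{\phi_{y,z}}$, where
\begin{equation}\label{eq:phi}
 \ket{\phi_{y,z}}=\frac1{\sqrt m}\sum_{w\in\{0,1\}^k}(-1)^{z\cdot w}\,\omega_{y,w}\ket{a_{y,w}} .
\end{equation}
Here $a_{y,w}=P_1P_2(y,w)$, and $\omega_{y,w}$ is the phase that $D$ assigns to $P_2(y,w)$.
Given an observable $O$, let $A^\circ$ be the matrix $A=VOV^\dagger$ with its diagonal set to zero, and define
\begin{equation}\label{eq:X}
 X(\phi)=\alpha\bra{\phi}A^\circ\ket{\phi},\qquad \alpha=\frac{m(d-1)}{m-1}.
\end{equation}
The protocol averages clipped values of $X$, see Fig.~\ref{fig:protocols}(a).
For $O=\proj\psi$, evaluating $X$ takes only the $m$ amplitudes $\bra{a_{y,w}}V\ket\psi$, up to a common phase, however many non-Clifford gates $U$ contains.
Estimators built from a few amplitudes or from off-diagonal entries have been used before with randomized settings~\cite{HPS,PTJ,Park,MUBpair}.
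What is new here is that the setting never changes.

The only job of $V$ is to spread $\rho$ over the computational basis.
We measure this by the weight of the heavy outcomes,
\begin{equation}\label{eq:eta}
 \eta_V(\theta)=\sum_{x:\;p(x|V)>\theta/d}p(x|V).
\end{equation}
From now on $\eps,\delta\in(0,1/2]$ and $\ell=\lceil\ln(4M/\delta)\rceil$.

\begin{restatable}{theorem}{general}\label{thm:general}
There is an absolute constant $c$ such that the following holds.
Fix a state $\rho$, a unitary $V$, and $M$ observables with $\tr(O^2)\le1$.
Suppose that $\theta\ge m$ satisfies
\[
 \eta_V(\theta)\le\frac{\eps^4m^2}{c\,\theta^2}\qquad\text{and}\qquad d\ge\frac{c\,\ell\,\theta^4}{\eps^4}.
\]
Run the protocol of Fig.~\ref{fig:protocols}(a) with $t=2m\ell$, $\gamma=d^{-\ell}$, $L=36\theta/(m\eps)$ and $N\ge384\,\theta\ell/(m\eps^2)$.
Then, with probability at least $1-\delta$ over $P_1$, $P_2$ and the outcomes, $|\hat o-\tr(O\rho)|\le\eps$ for all $M$ observables.
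\end{restatable}

The idea is that the outcome $y$ selects one of $d/m$ blocks of basis states.
When $\rho$ is spread out, no block carries much probability and the blocks act as nearly independent experiments.
The measurement thus supplies the randomness that fresh circuits would otherwise provide.
The hypothesis on $V$ involves $\rho$ alone, so it needs no union bound over observables.
If $\rho$ is already spread out, one may take $V=I$ and treat any target with computable amplitudes.

\smallskip\textbf{Arbitrary states.}
In general we draw $V$ from a family that spreads out any given state and keeps the amplitudes of the targets computable.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $n\ge c'\ln(\ell/(\eps\delta))$ for a sufficiently large absolute constant $c'$.
For each class of targets below there is an efficiently samplable distribution of ancilla-free circuits of size $\mathrm{poly}(n,m,\ell)$ with the following property.
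For every state $\rho$ and any $M$ observables with $\tr(O^2)\le1$, one circuit and
\[N=\mathcal O\bigl(\eps^{-2}\log(M/\delta)\bigr)\]
shots give all $M$ expectation values to accuracy $\eps$ with probability at least $1-\delta$.
The estimate of the fidelity with a pure state in the class takes $m$ amplitude evaluations per shot and total time $\mathrm{poly}(n,m,\ell,1/\eps)$, where
\begin{enumerate}
\item[(i)] $m=\mathcal O(\delta^{-1}\log(1/(\eps\delta)))$ for stabilizer states,
\item[(ii)] $m=\mathcal O(\delta^{-1}\eps^{-4})$ for matrix product states of polynomial bond dimension,
\item[(iii)] $m=\mathcal O(\sqrt n\,\delta^{-1}\eps^{-4})$ for fermionic Gaussian states.
\end{enumerate}
In case (i) one can instead take $m=2$, if $N$ is increased by a factor $\mathcal O(\delta^{-1}\log(1/(\eps\delta)))$.
\end{restatable}

For example, there are $2^{\mathcal O(n^2)}$ stabilizer states.
Hence $\mathcal O(n^2/\eps^2)$ shots of one circuit give the fidelity of $\rho$ with \emph{every} stabilizer state, each in polynomial time, and the targets may be chosen after looking at the data.
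Case (iii) is useful even if circuits are free: its sample complexity is independent of $n$, while the variance bound for matchgate shadows is $\mathcal O(\sqrt n\log n)$~\cite{Wan}.

The state must be fixed independently of the circuit.
This is unavoidable, because a basis cannot distinguish $\rho$ from its dephased version.
The classical cost is polynomial in $1/\delta$; taking a median over $\mathcal O(\log(1/\delta))$ independent circuits makes this dependence polylogarithmic.
We have not optimized the constants, which are large, and we do not treat noise.

\section{Circuit re-use near the Clifford group}

The reversible circuits in Eq.~\eqref{eq:U} are deep by present standards.
We now ask how much re-use is possible with circuits that are Clifford or nearly so.

\smallskip\textbf{One controlled layer.}
Let $C$ be a uniformly random Clifford circuit, and put
\begin{equation}\label{eq:CH}
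 U=(H\ot I)\bigl(\proj0\ot I+\proj1\ot H^{\ot(n-1)}\bigr)C .
\end{equation}
For $x\in\{0,1\}^{n-1}$ let $\ket{u_x}=\ket0\ket x$, $\ket{v_x}=\ket1\ot H^{\ot(n-1)}\ket x$, and $E_x=\ket{u_x}\!\bra{v_x}+\ket{v_x}\!\bra{u_x}$.
On outcome $(b,x)$, with $b$ the first bit, we use the estimator
\begin{equation}\label{eq:XCH}
 \mathbf X=(-1)^b\,\frac{d^2-1}{d}\,\tr(COC^\dagger E_x).
\end{equation}

\begin{restatable}{theorem}{layer}\label{thm:layer}
Let $n\ge4$. For every state $\rho$ and traceless observable $O$, the estimator \eqref{eq:XCH} is unbiased and satisfies
\[\VV\le4\tr(O^2),\qquad \VV_{\!*}=\mathcal O\bigl(2^{-n}\tr(O^2)\bigr).\]
If $O=\proj S-I/d$ for a stabilizer state $\ket S$, it can be evaluated in time $\mathcal O(n^3)$.
\end{restatable}

Up to constants, this is the guarantee that HW obtain for an exact $4$-design.
By Eq.~\eqref{eq:VR}, one circuit per batch suffices down to $\eps\approx2^{-n/2}$.
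For the $\T$-doped families of Refs.~\cite{HW,CZ} the same $\VV_{\!*}$ takes $\Theta(n)$ $\T$-gates, for which the known simulation cost is exponential.
Equation~\eqref{eq:CH} also uses $2(n-1)$ $\T$-gates, but each of its basis vectors is a superposition of just two stabilizer states.

\smallskip\textbf{Clifford circuits only.}
HW advise against re-using Clifford circuits.
Their analysis concerns independent circuits, and the conclusion changes when the circuits in a batch are correlated as in Fig.~\ref{fig:protocols}(b).
Each circuit there is still uniformly distributed, and the estimator is exactly that of HKP.

\begin{restatable}{theorem}{stratified}\label{thm:stratified}
Let $r$ be the least power of two with $r\ge\min\{64/\eps,d\}$, and put $R=\lceil96/((r+1)\eps^2)\rceil$ and $K=\lceil8\ln(M/\delta)\rceil$.
For every state and any $M$ observables with $\norm O_1\le1$, the protocol of Fig.~\ref{fig:protocols}(b) gives all expectation values to accuracy $\eps$ with probability at least $1-\delta$.
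It uses $\mathcal O(\eps^{-1}\log(M/\delta))$ Clifford circuits and $\mathcal O(\eps^{-2}\log(M/\delta))$ shots.
\end{restatable}

The circuit error of a batch can have variance of order $1/r$, but its mean absolute value is only $\mathcal O(1/r)$.
The Count-Min sketch~\cite{CM} rests on the same effect.

\smallskip\textbf{Lower bounds.}
Consider any protocol that draws $J$ ancilla-free Clifford$+\T$ circuits, each with at most $\tau$ $\T$-gates, from a joint distribution that does not depend on the state or the targets.
We allow any number of shots and any post-processing.

\begin{restatable}{theorem}{lowerbound}\label{thm:lower}
Let $\eps<1/4$ and $n\ge2$, and require success probability at least $2/3$ for every state.
\begin{enumerate}
\item[(i)] If such a protocol estimates the fidelities with any $M=2^h$ stabilizer states to accuracy $\eps$, where $2\le M\le\eps d$, then $J\,2^\tau\ge h/(12\eps)$.
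\item[(ii)] If $J=1$ and the protocol estimates the fidelities with all stabilizer states to accuracy $\eps$, then $\tau\ge n$.
\end{enumerate}
\end{restatable}

Part (i) shows that the circuit count in Theorem~\ref{thm:stratified} is optimal in this range, for constant $\delta$.
Part (ii) shows that Theorem~\ref{thm:main} cannot be obtained by keeping the $\T$-count small.

\section{Tail bounds for a re-used circuit}

For a pure state $\rho$ and $O=\rho-I/d$, the Clifford shadow estimator is $(d+1)p(x|C)-1$.
HW showed that for stabilizer states its $q$-th moment grows like $2^{q^2/2}$ in the limit of many qubits, so it has no exponential tail bound uniform in $n$.
For a re-used circuit the relevant tail is the conditional one, $\eta_C(\theta)$, and this behaves very differently.

\begin{restatable}{theorem}{tails}\label{thm:tails}
Let $C$ be a uniformly random Clifford circuit. For every state $\rho$ and every $\lambda\ge0$,
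\[
 \EE_C\ln\Bigl(\frac1d\sum_x\cosh\bigl(\lambda\sqrt{d\,p(x|C)}\bigr)\Bigr)\le\frac{\lambda^2}2 .
\]
Consequently, for each $\theta\ge2/\delta$ we have $\eta_C(\theta)\le2\theta e^{-\delta\theta/2}$ with probability at least $1-\delta$.
\end{restatable}

The heavy tails therefore come from rare circuits.
A typical circuit has an exponentially small weight of heavy outcomes, for any input state, as a Haar random unitary does.
This is why the block size in Theorem~\ref{thm:main}(i) is only logarithmic in $1/\eps$.
The proof adapts the squaring of a potential function that Jaber, Kumar and Zuckerman used to analyze classical linear hashing~\cite{JKZ}.

\appendix
\begin{widetext}
\begin{center}\Large\textsc{Supplemental Material}\end{center}

We first state the published results that we use.
We then prove the theorems in the order in which they appear, leaving two technical lemmas to the end.

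\section{Moments of circuit ensembles}

\subsection{Clifford group}
The Clifford group is a unitary $3$-design~\cite{Webb}.
A uniformly random element maps a fixed non-identity Pauli operator to a uniformly random one, up to sign.
The HKP estimator in Fig.~\ref{fig:protocols}(b) is unbiased for a uniform circuit and has variance at most $3\tr(O^2)$~\cite{HKP}.
Sums over $P$ run over the $d^2$ Hermitian Pauli strings, so that $\sum_PP\rho P=dI$ and $\sum_P\tr(PO)^2=d\tr(O^2)$.

For fourth moments we use the following results of Ref.~\cite{GNW} and the supplement of Ref.~\cite{HW}, valid for $n\ge4$.
The commutant of $\{C^{\ot4}\}$ has a basis of $30$ operators $R_T$.
These are the $24$ permutation operators $R_\pi$, and the six operators $d^{-1}\sum_PR_\pi P^{\ot4}$ in which $\pi$ fixes the fourth tensor factor.
For all operators $Y,Z$ on four copies,
\begin{equation}\label{eq:wg}
 \EE_C\tr\bigl(Y\,C^{\ot4}Z\,C^{\dagger\ot4}\bigr)=\sum_{T,T'}\tr(YR_T)\,W_{T,T'}\tr(R_{T'}^\dagger Z),
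 \qquad W=d^{-4}(I+d^{-1}F),\quad\norm F\le16 .
\end{equation}
Moreover, for every state $\rho$, traceless observable $O$ and index $T$,
\begin{equation}\label{eq:bT}
 \bigl|\tr\bigl(R_T^\dagger(O\ot\rho)^{\ot2}\bigr)\bigr|\le\tr(O^2).
\end{equation}

If $r$ is a power of two, there are Clifford circuits $B_0,\dots,B_r$ on $\log_2r$ qubits such that the bases $\{B_j^\dagger\ket z\}_z$ are mutually unbiased. They satisfy~\cite{MUB}
\begin{equation}\label{eq:mub}
 \sum_{j,z}\bra zB_jYB_j^\dagger\ket z\bra zB_jZB_j^\dagger\ket z=\tr(YZ)+\tr(Y)\tr(Z).
\end{equation}
Amplitudes and inner products of stabilizer states, including their phases, can be computed in time $\mathcal O(n^3)$~\cite{Bravyi}.

\subsection{Shallow and fermionic Gaussian circuits}
For a random unitary $V$, put $\kappa=\sup_\rho d\,\EE_V\sum_xp(x|V)^2$. From Eq.~\eqref{eq:eta},
\begin{equation}\label{eq:kappa}
 \EE_V\,\eta_V(\theta)\le\kappa/\theta .
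\end{equation}
There are efficiently samplable ancilla-free circuits of depth $\mathcal O(\log n)$ on a line that form a $2$-design with relative error at most one~\cite{SHH}.
They have $\kappa\le4$.
Such a circuit increases the bond dimension of a matrix product state by a factor $\mathrm{poly}(n)$, so amplitudes remain computable in polynomial time.

Next let $V$ be a Haar random parity-preserving fermionic Gaussian unitary on $n$ modes, which takes $\mathcal O(n^2)$ gates.
Under $V^{\ot2}$ each vector $\ket x^{\ot2}$ generates an irreducible subspace of dimension $\frac12\binom{2n}n$, see for instance Ref.~\cite{Osz}.
Schur's lemma gives $\EE_V\,p(x|V)^2\le2/\binom{2n}n$, and hence $\kappa\le2\cdot4^n/\binom{2n}n\le4\sqrt n$.
These unitaries preserve Gaussian states, whose amplitudes, including relative phases, can be computed in polynomial time~\cite{DK}.

\section{Shadow estimation with a single circuit}

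We compare the basis \eqref{eq:phi} with an ideal random vector
\[\ket\phi=m^{-1/2}\sum_{i=1}^m\omega_i\ket{a_i},\]
where $(a_1,\dots,a_m)$ is a uniform tuple of distinct strings and the $\omega_i$ are uniform fourth roots of unity, independent of each other and of the strings.
Let $\sigma$ be an operator with
\begin{equation}\label{eq:flat}
 \sigma\ge0,\qquad\tr(\sigma)\le1,\qquad\bra x\sigma\ket x\le\theta/d\quad\text{for all }x,
\end{equation}
where $\theta\ge m$. For a real function $g$ on unit vectors, define
\[
 \mathcal I(g)=d\,\EE_\phi\bigl[\bra\phi\sigma\ket\phi\,g(\phi)\bigr],
 \qquad
 \mathcal Q(g)=\sum_{y,z}\bra{\phi_{y,z}}\sigma\ket{\phi_{y,z}}\,g(\phi_{y,z}).
\]
Thus $\mathcal I$ describes ideal randomness drawn afresh in each shot, while $\mathcal Q$ describes one fixed circuit.
Both are linear and monotone in $g$.
Lemma~\ref{lem:moments} gives the first two moments of $X$ under $\mathcal I$, and Lemma~\ref{lem:average} shows that $\mathcal Q(g)$ is close to $\mathcal I(g)$ for bounded $g$.

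\general*
\begin{proof}
Put $v=18\theta/m$, so that $L=2v/\eps$, and put $\zeta=\eps/(16L)=\eps^2m/(576\,\theta)$.
If $c$ is large enough, the hypotheses imply
\begin{equation}\label{eq:zeta}
 2\sqrt{\eta_V(\theta)}\le\zeta,\qquad 25\,m\theta\sqrt{\ell/d}\le\zeta,\qquad m^2\le d,\qquad t\le d-2 .
\end{equation}
The last inequality is the range in which the permutations of Ref.~\cite{BH} are available.

We first remove the heavy outcomes.
Let $\Pi$ project onto the strings with $p(x|V)\le\theta/d$, and let $\sigma=\Pi V\rho V^\dagger\Pi$.
This operator satisfies Eq.~\eqref{eq:flat}, and the gentle measurement lemma gives $\norm{V\rho V^\dagger-\sigma}_1\le2\sqrt{\eta_V(\theta)}\le\zeta$.
Fix one of the observables.
Since $\tr(A^2)\le1$, the Cauchy--Schwarz inequality gives $|\sum_xA_{xx}\sigma_{xx}|\le\sqrt{\theta/d}\le\zeta$. Hence
\begin{equation}\label{eq:b1}
 |\tr(A^\circ\sigma)-\tr(O\rho)|\le2\zeta\le\eps/8 .
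\end{equation}

Next let $Y=[X]_L$. We have $|X-Y|\le X^2/(4L)$ and $Y^2\le X^2$, so Lemma~\ref{lem:moments} yields
\begin{equation}\label{eq:b2}
 |\mathcal I(Y)-\tr(A^\circ\sigma)|\le\frac v{4L}=\frac\eps8,\qquad\mathcal I(Y^2)\le v .
\end{equation}

Now apply Lemma~\ref{lem:average} to $g=Y/L$ and $g=Y^2/L^2$ for each observable.
Except with probability $2Me^{-\ell}$, all $2M$ functions satisfy $|\mathcal Q(g)-\mathcal I(g)|\le\zeta$.
Fix a circuit $U$ for which this holds.
The conditional expectation $\EE(g|U)$ in the actual experiment is obtained from $\mathcal Q(g)$ by replacing $\sigma$ with $V\rho V^\dagger$.
As the $\phi_{y,z}$ form an orthonormal basis, this changes it by at most $\zeta$.
Together with Eqs.~\eqref{eq:b1} and \eqref{eq:b2},
\[
 |\EE(Y|U)-\tr(O\rho)|\le2\zeta L+\frac\eps8+\frac\eps8<\frac\eps2,
 \qquad
 \EE(Y^2|U)\le v+2\zeta L^2\le2v .
\]
Given $U$, the shots are independent and $|Y-\EE(Y|U)|\le2L$. By Bernstein's inequality,
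\[
 \PP\Bigl(|\hat o-\EE(Y|U)|\ge\frac\eps2\Bigm|U\Bigr)
 \le2\exp\Bigl(-\frac{N\eps^2/4}{4v+2L\eps/3}\Bigr)
 =2\exp\Bigl(-\frac{Nm\eps^2}{384\,\theta}\Bigr)\le2e^{-\ell}.
\]
The total failure probability is at most $4Me^{-\ell}\le\delta$.
\end{proof}

\mainthm*
\begin{proof}
We take $\theta=m$ and choose the power of two $m$ so that $\eta_V(m)\le\eps^4/c$ with probability at least $1-\delta/2$.

In case (i), let $V$ be a uniform Clifford circuit.
By Theorem~\ref{thm:tails} it suffices that $m\ge4/\delta$ and $2me^{-\delta m/4}\le\eps^4/c$.
This holds for some $m=\mathcal O(\delta^{-1}\log(1/(\eps\delta)))$.

In cases (ii) and (iii), let $V$ be the shallow or the Gaussian circuit described above.
By Eq.~\eqref{eq:kappa} and Markov's inequality it suffices that $m\ge2c\kappa/(\delta\eps^4)$, where $\kappa\le4$ or $\kappa\le4\sqrt n$, respectively.

In all cases $m=\mathcal O(\sqrt n\,(\eps\delta)^{-4})$, so the condition on $d$ in Theorem~\ref{thm:general} holds when $c'$ is large enough.
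That theorem, applied with failure probability $\delta/2$, gives the statistical claim.
The permutations have circuits of size $\mathrm{poly}(n,m,\ell)$~\cite{BH}.
Running them classically yields the strings and phases in Eq.~\eqref{eq:phi}. For $O=\proj\psi$,
\[
 X(\phi_{y,z})=\alpha\Bigl(|\bra{\phi_{y,z}}V\ket\psi|^2-\frac1m\sum_w|\bra{a_{y,w}}V\ket\psi|^2\Bigr).
\]
This involves $m$ amplitudes of $V\ket\psi$, each computable in polynomial time.

For the last assertion, take $m=2$ and choose $\theta\ge4/\delta$ with $2\theta e^{-\delta\theta/4}\le4\eps^4/(c\theta^2)$.
Again $\theta=\mathcal O(\delta^{-1}\log(1/(\eps\delta)))$ suffices, and Theorem~\ref{thm:general} applies with $N=\mathcal O(\theta\ell/\eps^2)$.
\end{proof}

\section{Circuit re-use near the Clifford group}

\layer*
\begin{proof}
Write $O'=COC^\dagger$, $\rho'=C\rho C^\dagger$ and $\beta=(d^2-1)/d$.
The vectors $u_x,v_x$ together form an orthonormal basis.
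Therefore $\tr(E_x)=0$, $E_x^2=\proj{u_x}+\proj{v_x}$, and $E_xE_{x'}=0$ for $x\ne x'$.
Since $U^\dagger\ket{b,x}=C^\dagger(\ket{u_x}+(-1)^b\ket{v_x})/\sqrt2$, the outcome $(b,x)$ has probability $\frac12\tr(\rho'(E_x^2+(-1)^bE_x))$. It follows that
\[
 \mu(C):=\EE(\mathbf X|C)=\beta\sum_x\tr(O'E_x)\tr(\rho'E_x),
 \qquad
 \EE(\mathbf X^2|C)=\beta^2\sum_x\tr(\rho'E_x^2)\tr(O'E_x)^2 .
\]
By the $2$-design property, each of the $d/2$ terms in the first sum has mean $2\tr(O\rho)/(d^2-1)$. Thus $\mathbf X$ is unbiased.

In each term of the second sum, the $3$-design property lets us replace $C^\dagger u_x,C^\dagger v_x$ by a Haar random orthonormal pair $u,v$.
We average over the phase of $v$, use the symmetry between $u$ and $v$, and then average over $v\perp u$. The term has mean
\[
 4\,\EE\bigl[\bra u\rho\ket u\,|\bra vO\ket u|^2\bigr]
 \le\frac4{d-1}\EE\bigl[\bra u\rho\ket u\bra uO^2\ket u\bigr]
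 =\frac{4\bigl(\tr(O^2)+\tr(\rho O^2)\bigr)}{d(d^2-1)}
 \le\frac{8\tr(O^2)}{d(d^2-1)} .
\]
Multiplying by $\beta^2d/2$ gives $\VV\le4\tr(O^2)$.

To bound $\VV_{\!*}$, use Eq.~\eqref{eq:wg} to write $\EE\,\mu(C)^2=\beta^2\sum_{T,T'}e_TW_{T,T'}b_{T'}$, where
\[
 e_T=\sum_{x,x'}\tr\bigl((E_x\ot E_x\ot E_{x'}\ot E_{x'})R_T\bigr),
 \qquad b_T=\tr\bigl(R_T^\dagger(O\ot\rho)^{\ot2}\bigr).
\]
We claim that $e_{(12)(34)}=d^2$ and that $|e_T|\le8d$ for every other $T$.

Suppose first that $T$ is a permutation.
A term with $x\ne x'$ vanishes if the permutation has a fixed point, or a cycle that meets both $\{1,2\}$ and $\{3,4\}$.
This leaves only $(12)(34)$, for which all $d^2/4$ terms equal $4$.
For any other permutation only the $d/2$ terms with $x=x'$ remain, and each has modulus at most $4$.

Suppose next that $R_T=d^{-1}\sum_PR_\pi P^{\ot4}$ with $\pi(4)=4$.
Every term contains the factor $\tr(PE_{x'})$, which vanishes unless $P$ acts as $X$ or $Y$ on the first qubit.
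For these $d^2/2$ Pauli strings and all $x,x'$,
\[
 \bra{u_x}P\ket{u_{x'}}=\bra{v_x}P\ket{v_{x'}}=0,\qquad|\bra{v_x}P\ket{u_{x'}}|=\sqrt{2/d}.
\]
Expanding the four operators $E$ writes the term indexed by $(P,x,x')$ as a sum of $16$ products of four such matrix elements. Hence
\[|e_T|\le\frac1d\cdot\frac{d^2}2\cdot\frac{d^2}4\cdot16\cdot\frac4{d^2}=8d,\]
which proves the claim.

Since $b_{(12)(34)}=\tr(O\rho)^2$, the claim and Eqs.~\eqref{eq:wg} and \eqref{eq:bT} give
\[
 \EE\,\mu(C)^2=\frac{\beta^2}{d^4}\Bigl(d^2\tr(O\rho)^2+\mathcal O\bigl(d\tr(O^2)\bigr)\Bigr)=\tr(O\rho)^2+\mathcal O\bigl(d^{-1}\tr(O^2)\bigr).
\]
This is the bound on $\VV_{\!*}$.
Finally, for $O=\proj S-I/d$ we have $\tr(O'E_x)=2\operatorname{Re}\bigl(\bra{v_x}C\ket S\bra SC^\dagger\ket{u_x}\bigr)$, which requires two stabilizer inner products.
\end{proof}

\stratified*
\begin{proof}
Fix an observable and a batch, and let $\mu(C)$ be the conditional expectation of the batch average.
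Each $U_j$ is uniform, so $\EE\,\mu(C)=\tr(O\rho)$.
Let $O_y$ and $\rho_y$ be the $r\times r$ diagonal blocks of $COC^\dagger$ and $C\rho C^\dagger$, indexed by the first $n-\log_2r$ bits. By Eq.~\eqref{eq:mub},
\[
 \mu(C)+\tr(O)=\frac{d+1}{r+1}\sum_y\bigl(\tr(O_y\rho_y)+\tr(O_y)\tr(\rho_y)\bigr)
 =\frac{r(d+1)}{d(r+1)}\sum_aw\bigl(C^\dagger(Z^a\ot I)C\bigr),
\]
where $a$ runs over strings of the same length as $y$, and $w(P)=\tr(OP\rho P)+\tr(OP)\tr(\rho P)$.
The second equality is orthogonality of the characters $(-1)^{a\cdot y}$.
The prefactor is at most one, and the term $a=0$ does not depend on $C$.
By $-|O|\le O\le|O|$ and the Cauchy--Schwarz inequality,
\[
 \sum_P|w(P)|\le\sum_P\tr(|O|P\rho P)+d\sqrt{\tr(O^2)\tr(\rho^2)}\le2d .
\]
The sum $\Xi$ of the terms with $a\ne0$ therefore satisfies $\EE|\Xi|\le2d\,(d/r-1)/(d^2-1)\le2/r$, and it vanishes if $r=d$.
So $\EE|\mu(C)-\tr(O\rho)|\le\EE|\Xi-\EE\,\Xi|\le4/r$.
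By Markov's inequality and the choice of $r$, the circuit error exceeds $\eps/2$ with probability at most $1/8$.

Given $C$, the shots are independent.
The batch average thus differs from $\mu(C)$ by a mean squared error of at most $3/((r+1)R)\le\eps^2/32$.
This difference also exceeds $\eps/2$ with probability at most $1/8$.
Each batch is therefore $\eps$-accurate with probability at least $3/4$.
By Hoeffding's inequality the median fails with probability at most $e^{-K/8}\le\delta/M$, and a union bound finishes the proof.
\end{proof}

\lowerbound*
\begin{proof}
By commuting Clifford gates to the end, each circuit can be written, up to a phase, as
\[U=C\,e^{i\pi Q_1/8}\cdots e^{i\pi Q_\tau/8},\]
with $C$ Clifford and the $Q_j$ signed Pauli operators.

(i) The projectors $U^\dagger\proj xU$ lie in the algebra generated by the $n$ operators $C^\dagger Z_iC$ and the $Q_j$.
This algebra is spanned by a set $\Gamma_U$ of at most $2^\tau d$ Pauli strings.
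Choose $r=2^s$ with $1/(4\eps)\le r<1/(2\eps)$, so that $h\le n-s$.
Let $G$ be a uniform Clifford circuit.
Let $b$ be a uniform string of $h$ bits, padded with zeros to length $n-s$.
Take the state
\[
 \rho=G\bigl(\proj b\ot I/r\bigr)G^\dagger=\frac1d\sum_{a\in\{0,1\}^{n-s}}(-1)^{a\cdot b}\,G(Z^a\ot I)G^\dagger
\]
and the $M$ targets $G\ket{b',0^s}$, where $b'$ runs over the possible values of $b$.
The fidelities are $\delta_{b,b'}/r$, and $1/r>2\eps$, so accurate estimates identify $b$.

Call $a\ne0$ visible if $G(Z^a\ot I)G^\dagger\in\pm\Gamma_U$ for one of the $J$ circuits.
Given $G$ and the circuits, the law of the data depends on $b$ only through the parities $a\cdot b$ with $a$ visible.
The expected number of visible strings is at most
\[J\,\frac{(d/r-1)(2^\tau d-1)}{d^2-1}\le\frac{J2^\tau}r .\]
If fewer than $h$ strings are visible, their parities leave at least two equally likely values of $b$.
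By Markov's inequality the success probability is at most $\frac12+J2^\tau/(2rh)$.
It is at least $2/3$, so $J2^\tau\ge rh/3\ge h/(12\eps)$.

(ii) Suppose that $\tau<n$.
Commuting with each $Q_j$ imposes $\tau$ linear conditions on $a\in\{0,1\}^n$, so some $Q=C^\dagger Z^aC$ with $a\ne0$ commutes with all of them.
Then $UQU^\dagger=Z^a$ is diagonal, and $\rho$ and $Q\rho Q$ give the same outcome distribution.
Let $\rho$ be a uniformly random stabilizer state.
Distinct stabilizer states have fidelity at most $1/2$, so accurate estimates identify $\rho$.
But $\rho\mapsto Q\rho Q$ pairs up the stabilizer states, apart from the fraction $1/(d+1)$ that are eigenstates of $Q$.
The success probability is thus at most $\frac12+\frac1{2(d+1)}<\frac23$.
\end{proof}

\section{Tail bounds for a re-used circuit}

\tails*
\begin{proof}
For vectors $u,v$ in a Hilbert space,
\begin{equation}\label{eq:cosh}
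 \tfrac12\bigl(\cosh\norm{u+v}+\cosh\norm{u-v}\bigr)\le\cosh\norm u\,\cosh\norm v .
\end{equation}
Indeed, $s\mapsto\cosh\sqrt s$ is convex and $\norm{u\pm v}^2=\norm u^2+\norm v^2\pm2\operatorname{Re}\langle u,v\rangle$.
For fixed norms, the left side is therefore largest when $\operatorname{Re}\langle u,v\rangle=\norm u\norm v$, and then equality holds.

Put $f_C(x)=\sqrt d\,\rho^{1/2}C^\dagger\ket x$, so that $\norm{f_C(x)}^2=d\,p(x|C)$.
With $\EE_x$ the uniform average over strings, define
\[\Phi_C(\lambda)=\EE_x\cosh\bigl(\lambda\norm{f_C(x)}\bigr)\ge1,\qquad\Psi(\lambda)=\EE_C\ln\Phi_C(\lambda).\]
Let $a\in\{0,1\}^n$ be uniform and independent of $C$, and let $X^a$ be the corresponding product of Pauli $X$ operators.
The gate $(I-iX^a)/\sqrt2$ is Clifford, so $C'=(I-iX^a)C/\sqrt2$ is again uniform. We have
\[
 f_{C'}(x)=\frac{f_C(x)+if_C(x\oplus a)}{\sqrt2},\qquad
 f_{C'}(x\oplus a)=i\,\frac{f_C(x)-if_C(x\oplus a)}{\sqrt2}.
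\]
Since $x$ and $x\oplus a$ have the same distribution, Eq.~\eqref{eq:cosh} gives
\[
 \Phi_{C'}(\lambda)\le\EE_x\Bigl[\cosh\bigl(\lambda\norm{f_C(x)}/\sqrt2\bigr)\cosh\bigl(\lambda\norm{f_C(x\oplus a)}/\sqrt2\bigr)\Bigr].
\]
Averaging over $a$ makes the two factors independent, so $\EE_a\Phi_{C'}(\lambda)\le\Phi_C(\lambda/\sqrt2)^2$.
Jensen's inequality now yields $\Psi(\lambda)\le2\Psi(\lambda/\sqrt2)$, and by iteration $\Psi(\lambda)\le2^j\Psi(2^{-j/2}\lambda)$ for all $j$.
For fixed $n$ we have $\Psi(s)=s^2/2+\mathcal O(s^4)$ as $s\to0$, because $\EE_x\norm{f_C(x)}^2=1$.
Letting $j\to\infty$ proves $\Psi(\lambda)\le\lambda^2/2$.

For the second claim take $\lambda=\delta\sqrt\theta$.
Since $\ln\Phi_C\ge0$, Markov's inequality gives $\ln\Phi_C(\lambda)\le\lambda^2/(2\delta)=\delta\theta/2$ with probability at least $1-\delta$.
The function $se^{-\lambda\sqrt s}$ is decreasing for $s\ge\theta$, because $\lambda\sqrt\theta=\delta\theta\ge2$.
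Hence $s\le2\theta e^{-\delta\theta}\cosh(\lambda\sqrt s)$ for $s>\theta$.
Applying this to $s=d\,p(x|C)$ and averaging over $x$ gives
\[\eta_C(\theta)\le2\theta e^{-\delta\theta}\,\Phi_C(\lambda)\le2\theta e^{-\delta\theta/2}.\qedhere\]
\end{proof}

\section{Technical lemmas}

It remains to prove the two facts used for Theorem~\ref{thm:general}.
In both, $\sigma$ satisfies Eq.~\eqref{eq:flat}, $\theta\ge m$ and $m^2\le d$.

\begin{lemma}\label{lem:moments}
If $\tr(A^2)\le1$, then $\mathcal I(X)=\tr(A^\circ\sigma)$ and $\mathcal I(X^2)\le18\theta/m$.
\end{lemma}
\begin{proof}
Define $m\times m$ matrices by $S_{ij}=\bra{a_i}\sigma\ket{a_j}$ and $B_{ij}=\bra{a_i}A^\circ\ket{a_j}$.
Then $S\ge0$, and $B$ is Hermitian with zero diagonal.
Consider a monomial of degree at most three in the $\omega_i$ and of the same degree in their conjugates.
Its mean is one if the two multisets of indices agree, and zero otherwise.

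In degree two this gives $\EE_\omega[\bra\phi\sigma\ket\phi\bra\phi A^\circ\ket\phi]=\tr(SB)/m^2$.
Each pair $(a_i,a_j)$ with $i\ne j$ is a uniform pair of distinct strings, so
\[\EE_a\tr(SB)=\frac{m(m-1)}{d(d-1)}\tr(A^\circ\sigma).\]
Multiplying by $d\alpha/m^2$ proves the first claim.

In degree three we sum $S_{ij}B_{kl}B_{pq}$ over all indices with $\{i,k,p\}=\{j,l,q\}$ as multisets, and only terms with $k\ne l$ and $p\ne q$ contribute.
If $i=j$, this forces $(p,q)=(l,k)$.
If $i\ne j$, then either $(l,p,q)=(i,j,k)$ or $(k,p,q)=(j,l,i)$, and no contributing term is of both kinds. Therefore
\[
 m^3\,\EE_\omega\bigl[\bra\phi\sigma\ket\phi\bra\phi A^\circ\ket\phi^2\bigr]
 =\tr(S)\tr(B^2)+2\tr(SB^2)-2\sum_iS_{ii}(B^2)_{ii}\le3\tr(S)\tr(B^2).
\]
Conditioned on any two of the strings $a_i$, the mean of $\tr(S)$ is at most $2\theta/d+(m-2)/(d-2)\le3\theta/d$.
Applying this to each term of $\tr(B^2)=\sum_{i\ne j}|B_{ij}|^2$, we obtain
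\[
 \mathcal I(X^2)\le d\alpha^2\cdot\frac3{m^3}\cdot\frac{3\theta}d\cdot\frac{m(m-1)}{d(d-1)}
 =\frac{9\theta(d-1)}{(m-1)d}\le\frac{18\theta}m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:average}
Let $|g|\le1$, and let $P_1,P_2$ be independent and $d^{-\ell}$-almost $2m\ell$-wise independent.
Then $|\mathcal Q(g)-\mathcal I(g)|\le25\,m\theta\sqrt{\ell/d}$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Write $\mathcal Q(g)=\sum_yQ_y$, where $Q_y$ is the sum over $z$.
The term $Q_y$ depends only on the values of $P_2$ and of $\pi=P_1P_2$ at the $m$ points $(y,w)$.
For fixed $y$, the vectors $\phi_{y,z}$ form an orthonormal basis of the span of the $\ket{a_{y,w}}$. Hence
\[|Q_y|\le\sum_w\bra{a_{y,w}}\sigma\ket{a_{y,w}}\le m\theta/d .\]

Suppose first that $P_1$ and $P_2$ are exactly uniform.
Then $\pi$ and $P_2$ are independent and uniform.
Let $\mu_y$ be the mean of $Q_y$ in this case, and put $Z=\sum_y(Q_y-\mu_y)$.
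In each block the strings have the ideal distribution and are independent of the phases.
The phases are read off from $m$ distinct uniform strings, so they are within total variation distance $m^2/(2d)$ of independent uniform phases.
Independent uniform phases absorb the signs $(-1)^{z\cdot w}$.
Summing over the $d/m$ blocks,
\begin{equation}\label{eq:mean}
 \Bigl|\sum_y\mu_y-\mathcal I(g)\Bigr|\le\frac dm\cdot\frac{2m\theta}d\cdot\frac{m^2}{2d}=\frac{m^2\theta}d\le\frac{m\theta}{\sqrt d}.
\end{equation}

For concentration we use Maurey's martingale argument~\cite{Maurey}.
Exchanging two values of $\pi$, or two values of $P_2$, affects at most two blocks and so changes $Z$ by at most $4m\theta/d$.
Reveal the values of $\pi$, and then those of $P_2$, one at a time.
Any two choices of the next value give conditional laws that are related by such an exchange.
The resulting Doob martingale therefore has $2d$ increments, each bounded by $4m\theta/d$.
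Azuma's inequality gives $\PP(|Z|\ge s)\le2e^{-s^2/\nu}$ with $\nu=64m^2\theta^2/d$.
Integrating, $\EE Z^{2\ell}\le2\,\ell!\,\nu^\ell\le2(\ell\nu)^\ell$.

Now let $P_1,P_2$ be as in the statement, keeping the same constants $\mu_y$.
Expand $Z^{2\ell}$ into $(d/m)^{2\ell}$ products.
Each has modulus at most $(2m\theta/d)^{2\ell}$ and depends on the values of $P_2$ and $P_1P_2$ at no more than $2m\ell$ fixed points.
Conditioning on $P_2$ shows that the joint law of these values is within total variation distance $2d^{-\ell}$ of their law in the uniform case. Thus
\[\EE Z^{2\ell}\le2(\ell\nu)^\ell+4d^{-\ell}(2\theta)^{2\ell}\le3(\ell\nu)^\ell .\]
By Markov's inequality, $|Z|>3\sqrt{\ell\nu}=24\,m\theta\sqrt{\ell/d}$ has probability at most $3\cdot9^{-\ell}\le e^{-\ell}$.
Combining this with Eq.~\eqref{eq:mean} proves the lemma.
\end{proof}

\end{widetext}
\end{document}
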